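\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Continuous Kneser--Poulsen Theorem and the Best Hunter for Isotropic Unimodal Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hunter vs.\ Rabbit game in $\R^d$.
The rabbit starts from a uniformly spread position and takes independent isotropic unimodal steps.
The hunter follows a route fixed in advance and inspects a ball at each time.
We prove that the chance of capture cannot decrease when the route is deformed continuously in $\R^d$ so that no mutual distance decreases.
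This extends Csik\'os's continuous Kneser--Poulsen theorem from fixed to randomly moving targets.
We also prove that, under a speed limit, the straight route at full speed is a best route, in every dimension and for every time horizon.
For $d\le2$, the chance of keeping the rabbit in range at all times is monotone under arbitrary contractions of the route.
These results carry over to Brownian motion and to isotropic stable processes.
On a cycle with $N$ vertices, full speed is optimal against every symmetric unimodal walk for $\lfloor N/2\rfloor+1$ rounds, and it can fail to be optimal one round later.
\end{abstract}

\section{Introduction}
The Hunter vs.\ Rabbit game has two players who cannot see each other.
The hunter moves at a bounded speed, while the rabbit may make long jumps.
The game ends when the rabbit comes within the hunter's reach.
On a graph, it models the delivery of a message in a mobile network.
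Adler et al.\ \cite{adler} showed that the game lasts for a time of order $N\log N$ on a cycle with $N$ vertices, and Babichenko et al.\ \cite{babichenko} related this to Kakeya sets.

Ikeda, Fukai and Mizoguchi \cite{ifm} let the rabbit perform a symmetric random walk of index $\beta\in(0,2]$ on the cycle.
They obtained bounds on the capture probability that hold for all routes of the hunter.
They then asked which routes are the best and the worst, and proposed running at full speed and standing still.
To answer this, one has to compare two routes against the same rabbit.
We recall two problems in which such a comparison is known.

The first is the Pascal principle, which compares an arbitrary route with standing still.
Moreau et al.\ \cite{moreau} and Drewitz et al.\ \cite{dgrs} proved, for classes of symmetric lattice walks, that standing still makes a meeting least likely.
Peres and Sousi \cite{ps} proved that adding a drift to Brownian motion cannot decrease the expected volume of the Wiener sausage.
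Drewitz, Sousi and Sun \cite{dss} extended their rearrangement inequality to L\'evy processes.
These results identify the worst route, but they do not compare two moving hunters.

The second is the Kneser--Poulsen conjecture, which corresponds to a rabbit that never moves.
It asserts that the volume of a union of balls cannot decrease when the centers are moved apart.
Csik\'os \cite{csikos} proved this in every dimension when the centers move apart continuously.
Bezdek and Connelly \cite{bc} allowed the motion to use two extra dimensions, and so proved the conjecture in the plane, together with its analogue for intersections.

In this paper, we prove a theorem that contains both Csik\'os's theorem and the Pascal principle for balls.
The only assumption on the rabbit is that its steps are independent, isotropic and unimodal.
We also determine the best route under a speed limit.
For Brownian motion or an isotropic $\beta$-stable process $L$, and a continuous drift $f$, the results include the following.
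\begin{enumerate}
\item The expected volume of the sausage of $L+\lambda f$ is nondecreasing in $\lambda\ge0$.
\item Among drifts of speed at most $v$, this volume is maximized by a linear drift of speed $v$.
\item If $d\le2$, then contracting a curve cannot decrease the probability that $L$ stays in a tube around it.
\end{enumerate}

Csik\'os's theorem cannot be applied to each trajectory of the rabbit separately, because moving the hunter's positions apart need not move the relative positions apart.
Instead, we express the derivative of the capture probability with respect to each squared distance as an integral over walks in $\R^{d+2}$, and we show that the integrand is nonnegative.
The use of two extra dimensions comes from \cite{bc}.
Our recursion is a form of the dimensional reduction of Parisi and Sourlas \cite{parisi} and Brydges and Imrie \cite{bi}, and we verify it directly.

\section{Statements of Results}
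Fix $d,n\ge1$ and radii $r_0,\ldots,r_n>0$.
We write $B(x,r)$ for a closed ball in $\R^d$.
Let $X_1,\ldots,X_n$ be independent random vectors in $\R^d$ with laws $\mu_1,\ldots,\mu_n$, and put
\[
S_0=0,\qquad S_k=X_1+\cdots+X_k .
\]
A rabbit that starts from $x$ is at $x+S_k$ at time $k$.
A \emph{route} is a sequence $y=(y_0,\ldots,y_n)$ in $\R^d$.
At time $k$ the hunter inspects $B_k=B(y_k,r_k)$.
We spread the starting point according to Lebesgue measure and define
\begin{align*}
V(y)&=\int_{\R^d}P\{x+S_k\in B_k\text{ for some }k\}\,dx
=E\vol\Big(\bigcup_{k=0}^n B(y_k-S_k,r_k)\Big),\\
W(y)&=\int_{\R^d}P\{x+S_k\in B_k\text{ for all }k\}\,dx
=E\vol\Big(\bigcap_{k=0}^n B(y_k-S_k,r_k)\Big).
\end{align*}
Thus $V$ measures the chance of catching the rabbit, and $W$ the chance of keeping it in range.
If independent rabbits start from a Poisson process of unit intensity, the hunter meets at least one with probability $1-e^{-V(y)}$.

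\begin{definition}
We use the following condition on the rabbit.
\begin{itemize}
\item[(A)] Each $\mu_k$ is \emph{isotropic unimodal}, that is, a mixture of the uniform laws on the balls $B(0,\rho)$, $\rho\ge0$. For $\rho=0$ this law is the point mass at $0$.
\end{itemize}
A route $y'$ is an \emph{expansion} of $y$ if $|y_i-y_j|\le|y_i'-y_j'|$ for all $i,j$.
It is a \emph{continuous expansion of $y$ in $\R^m$} if there is a continuous path $y(\theta)\in(\R^m)^{n+1}$, $0\le\theta\le1$, along which each $|y_i(\theta)-y_j(\theta)|$ is nondecreasing, starts at $|y_i-y_j|$ and ends at $|y_i'-y_j'|$.
\end{definition}

Every law with a radially nonincreasing density satisfies (A).
Under (A), $V$ and $W$ are invariant under isometries of $\R^d$.
They are also continuous in $y$.

\begin{theorem}\label{main}
Assume (A).
\begin{enumerate}
\item[(I)] If $y'$ is a continuous expansion of $y$ in $\R^d$, then
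\[ V(y)\le V(y'). \]
\item[(II)] If $y'$ is a continuous expansion of $y$ in $\R^{d+2}$, then
\[ W(y)\ge W(y'). \]
If $d\le2$, this holds for every expansion $y'$ of $y$.
\item[(III)] Let $\ell_1,\ldots,\ell_n\ge0$, let $s_k=\ell_1+\cdots+\ell_k$, and put $y_k^*=s_ke_1$, where $e_1$ is a unit vector. Every route with $|y_k-y_{k-1}|\le\ell_k$ for all $k$ satisfies
\[ V(0,\ldots,0)\le V(y)\le V(y^*). \]
\end{enumerate}
\end{theorem}

We now pass to continuous time.
Let $L$ be a L\'evy process in $\R^d$ such that every $L_t$ has an isotropic unimodal law.
Brownian motion and the isotropic $\beta$-stable processes have this property, since their marginals are scale mixtures of standard Gaussian laws.
Fix $r,T>0$. For a continuous $f:[0,T]\to\R^d$, put
\[
\mathcal V(f)=E\vol\{x:\ |x-L_t-f(t)|<r\text{ for some }t\in[0,T]\}.
\]

\begin{corollary}\label{cor}
For such a process $L$ and continuous drifts, the following hold.
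\begin{enumerate}
\item[(i)] If $f_\theta(t)$ is continuous in $\theta$ and $|f_\theta(t)-f_\theta(s)|$ is nondecreasing in $\theta$ for all $s,t$, then $\mathcal V(f_\theta)$ is nondecreasing in $\theta$.
\item[(ii)] If $|f(t)-f(s)|\le v|t-s|$ for all $s,t$, then $\mathcal V(f)\le\mathcal V(t\mapsto vte_1)$.
\item[(iii)] If $d\le2$, $f(0)=g(0)=0$ and $|g(t)-g(s)|\le|f(t)-f(s)|$ for all $s,t$, then
\[
P\Big\{\sup_{t\le T}|L_t-f(t)|\le r\Big\}\le P\Big\{\sup_{t\le T}|L_t-g(t)|\le r\Big\}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
If all steps are zero, then (I) is the theorem of \cite{csikos}, and (II) is the intersection theorem of \cite{bc}.
The first inequality in (III) is the known Pascal principle \cite{ps,dss}.
For Brownian motion and $g=\lambda f$ with $0\le\lambda\le1$, (iii) follows from Anderson's inequality \cite{anderson}.
Since zero steps are allowed, (I) also covers several hunters who inspect at the same time.
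\end{remark}

\begin{remark}
Isotropy alone is not enough.
Let $n=1$, $r_0=r_1=1/4$, and let $X_1$ be uniform on the unit sphere.
The two balls in the definition of $V(0,0)$ are always disjoint, while those in $V(0,e_1)$ overlap with positive probability.
Hence $V(0,0)>V(0,e_1)$.
\end{remark}

We return to the model of \cite{ifm}.
The rabbit starts from a uniform vertex of $\Z_N$ and takes independent steps with law $\mu$ on $\Z_N$.
Let $\|x\|$ be the distance from $x$ to $0$ on the cycle.
We call $\mu$ \emph{symmetric unimodal} if $\mu(x)$ is a nonincreasing function of $\|x\|$.
For $y=(y_1,\ldots,y_T)\in\Z_N^T$, let $\mathbb P(y)$ be the probability that the rabbit is at $y_k$ at time $k$ for some $k$.

\begin{proposition}\label{cycle}
Let $\mu$ be symmetric unimodal.
If $\|y_i-y_j\|\le\|y_i'-y_j'\|$ for all $i,j$, then $\mathbb P(y)\le\mathbb P(y')$.
In particular, standing still is a worst route for every $T$.
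If $T\le\lfloor N/2\rfloor+1$, then $(1,2,\ldots,T)$ is a best route among those with $\|y_{k+1}-y_k\|\le1$ for all $k$.
\end{proposition}

The restriction on $T$ cannot be removed.
In particular, full speed is not always optimal at the horizon $T=N$ used in \cite{ifm}.

\begin{proposition}\label{sharp}
Let $N$ be divisible by $4$, and let $\mu$ be uniform on $\Z_N\setminus\{N/2\}$.
If $N/2+2\le T\le N$, then
\[
\mathbb P(1,2,\ldots,T-1,T-1)>\mathbb P(1,2,\ldots,T-1,T).
\]
\end{proposition}

These two propositions are proved in Appendix (A), and Corollary \ref{cor} in Appendix (B).

\section{Examples}

\begin{example}
For any route $y$, the distances in $\lambda y$ grow with $\lambda\ge0$.
So, under (A), $V(\lambda y)$ is nondecreasing in $\lambda$.
The same is true of $\mathcal V(\lambda f)$.
The Pascal principle is the comparison of $\lambda=0$ with $\lambda=1$.
\end{example}

\begin{example}
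Let $d\ge2$, and let the hunter run along a circle of curvature $\kappa$, covering the length $s_k$ by time $k$.
An arc of length $s$ has chord $(2/\kappa)\sin(\kappa s/2)$, which decreases in $\kappa$ as long as $\kappa s\le2\pi$.
So, under (A), $V$ is nonincreasing in $\kappa$ until the route makes one full turn.
\end{example}

\begin{example}
Consider the rabbit of \cite{adler}.
It stays put with probability $1/2$ and jumps by $k\ne0$ with probability $p(|k|)$, where $p(x)=1/(2(x+1)(x+2))$.
Put
\[
F(k)=\sum_{m\ge0}\big(p(k+mN)+p(N-k+mN)\big)\qquad(0\le k\le N).
\]
Then $\mu(k)=F(k)$ for $0<k<N$, and $\mu(0)=F(0)+1/4$.
Since $F$ is convex and symmetric about $N/2$, the law $\mu$ is symmetric unimodal.
Hence Proposition \ref{cycle} applies to this rabbit.
\end{example}

\begin{example}
Let $N=4$, and let the steps be uniform on $\{-1,0,1\}$, as in the third example of \cite{ifm}.
The hunter visits $1,2,3$ in the first three rounds.
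The table gives four times the probability that the rabbit is still free and is at a given vertex, just before each inspection.
\begin{center}
\begin{tabular}{c|cccc}
\hline
round & vertex 1 & vertex 2 & vertex 3 & vertex 4\\ \hline
1 & 1 & 1 & 1 & 1\\
2 & 2/3 & 2/3 & 1 & 2/3\\
3 & 4/9 & 5/9 & 5/9 & 7/9\\
4 & 16/27 & 9/27 & 12/27 & 11/27\\ \hline
\end{tabular}
\end{center}
In the last round, staying at $3$ is better than moving to $4$, as Proposition \ref{sharp} asserts.
\end{example}

\section{Upper bounds}
In this section, we prove two inequalities that are needed for Theorem \ref{main} (III).
Put
\[
g_k(x)=P\{x-(S_k-S_i)\in B_i\text{ for some }i\le k\}.
\]
This is the probability that a rabbit which is at $x$ at time $k$ has met the hunter by then.
By independence and the translation invariance of Lebesgue measure,
\begin{equation}\label{g}
g_0=1_{B_0},\qquad g_k=\max\{1_{B_k},\ \mu_k*g_{k-1}\},\qquad V(y)=\int g_n .
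\end{equation}

The first inequality uses the two-point comparison that also underlies \cite{ps}.

\begin{proposition}\label{flip}
Assume (A). Let $H$ be a closed half-space containing $y_0,\ldots,y_n$, and let $\sigma$ be the reflection in its boundary. For $0\le m<n$,
\[
V(y)\le V(y_0,\ldots,y_m,\sigma y_{m+1},\ldots,\sigma y_n).
\]
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the class of measurable $g:\R^d\to[0,1]$ with $g(x)\ge g(\sigma x)$ for all $x\in H$.
It contains each $1_{B_k}$ and is closed under maxima.
If $K$ is the uniform density on a ball centered at $0$, then for $g\in\mathcal C$ and $x\in H$,
\[
K*g(x)-K*g(\sigma x)=\int_H\big(K(x-x')-K(x-\sigma x')\big)\big(g(x')-g(\sigma x')\big)\,dx'\ge0 .
\]
Hence $\mathcal C$ is closed under convolution with each $\mu_k$, and $g=g_m$ belongs to $\mathcal C$ by (\ref{g}).
The same recursion, run backwards from time $n$, shows that
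\[
h(x)=P\{x+S_k-S_m\in B_k\text{ for some }k>m\}
\]
belongs to $\mathcal C$.
The steps before and after time $m$ are independent, so $V(y)=\int(g+h-gh)$.
Reflecting $y_{m+1},\ldots,y_n$ replaces $h$ by $h\circ\sigma$.
This changes $V$ by
\[
\int g\,(h-h\circ\sigma)=\int_H(g-g\circ\sigma)(h-h\circ\sigma)\ge0 . \qedhere
\]
\end{proof}

Reflections cannot straighten a route such as $0,2,1,3$ on the line.
For $d=1$ we therefore argue directly.
We let the straight hunter catch exactly as much mass as the other hunter at each time, always taking it from the rear of the inspected interval.

\begin{proposition}\label{line}
Assume (A) and $d=1$. If $|y_k-y_{k-1}|\le\ell_k$ for all $k$, then $V(y)\le V(y^*)$.
\end{proposition}

\begin{proof}
Let $g_k^*$ be the functions (\ref{g}) for the route $y_k^*=s_k$.
We construct $h_k$ with $0\le h_k\le g_k^*$ and $\int h_k=\int g_k$ such that
\begin{equation}\label{inv}
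\int_{c^*-a}^{c^*+a}h_k\le\int_{c-a}^{c+a}g_k
\qquad\text{whenever }a\ge0\text{ and }c^*-s_k\ge|c-y_k| .
\end{equation}
This gives $V(y)=\int h_n\le\int g_n^*=V(y^*)$.

For $k=0$, put $h=g=0$.
For $k\ge1$, suppose that $h_{k-1}$ has been constructed, and put $h=\mu_k*h_{k-1}$ and $g=\mu_k*g_{k-1}$.
The condition $c^*-s_k\ge|c-y_k|$ implies $c^*-s_{k-1}\ge|c-y_{k-1}|$.
Moreover, $\mu_k*1_{[-a,a]}$ is even and nonincreasing on $[0,\infty)$, so it is a mixture of indicators of centered intervals.
Therefore (\ref{inv}) holds with $h,g$ in place of $h_k,g_k$.

Translating the two routes separately, we may assume that $s_k=y_k=0$.
Put $r=r_k$ and $J=[-r,r]$. Then
\[
m:=\int_J(1-g)\le\int_J(1-h).
\]
Choose $b\in J$ with $\int_{-r}^b(1-h)=m$.
Let $h_k=1$ on $[-r,b]$, and $h_k=h$ elsewhere.
Then $0\le h_k\le g_k^*$ and $\int h_k=\int g_k$.

To check (\ref{inv}), let $I^*=[c^*-a,c^*+a]$ and $I=[c-a,c+a]$, where $c^*\ge|c|$.
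\begin{itemize}
\item[(a)] If $c^*-a\ge b$, then $h_k=h$ almost everywhere on $I^*$, and we use $g_k\ge g$.
\item[(b)] If $c^*+a\le r$, then $I\subset J$, and the right side of (\ref{inv}) equals $2a$.
\item[(c)] If $c^*-a\le-r$, then $I^*$ and $I$ both contain $J$. Passing from $h,g$ to $h_k,g_k$ increases both integrals by $m$.
\item[(d)] Otherwise, let $K^*=[-r,c^*+a]$. Its center $\kappa^*$ satisfies $0\le\kappa^*\le c^*$, and its half-length is $\kappa^*+r=c^*-\kappa^*+a$.
Let $K$ be the interval of the same length centered at $\kappa=\operatorname{sgn}(c)\min\{|c|,\kappa^*\}$.
Since $|c-\kappa|\le c^*-\kappa^*$, we have $I\subset K$.
Case (c) applies to the pair $K^*,K$, and $h_k=1$ on $K^*\setminus I^*$. Thus
\[
\int_{I^*}h_k+|K^*|-2a=\int_{K^*}h_k\le\int_Kg_k\le\int_Ig_k+|K|-2a .
\]
\end{itemize}
In each case (\ref{inv}) holds, which completes the induction.
\end{proof}

\section{Dimensional reduction}
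In this section, we obtain a formula for the change of a smoothed version of $V$ or $W$ in terms of the squared distances $|y_i-y_j|^2$.

Let $\mathcal E$ be the space of $g\in C^1[0,\infty)$ such that $e^tg'(t)\to0$ as $t\to\infty$, with the norm
\[
\|g\|_{\mathcal E}=|g(\infty)|+\sup_{t\ge0}e^t|g'(t)| .
\]
Let $\mathcal E_0$ be the subspace on which $g(\infty)=0$.
Fix $f_1,\ldots,f_n\in\mathcal E_0$ and $\psi_0,\ldots,\psi_n\in\mathcal E$.
Later, $f_k(|x|^2)$ will be the density of $X_k$, and $\psi_k$ will describe the $k$th inspection.

We identify $\R^d$ with $\R^d\times\{0\}\subset\R^{d+2}$.
For $y\in(\R^{d+2})^{n+1}$ and $x\in\R^{d+2}$, put
\[
\Psi_k(x)=\psi_k(|x-y_k|^2),\qquad \dot\Psi_k(x)=\psi_k'(|x-y_k|^2).
\]
For a bounded measurable function $h$ on $\R^{d+2}$, put
\begin{align*}
T_kh(x)&=\frac1\pi\int_{\R^{d+2}}f_k(|x-x'|^2)h(x')\,dx',\\
P_kh(x)&=-\frac1\pi\int_{\R^{d+2}}f_k'(|x-x'|^2)h(x')\,dx'.
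\end{align*}
Define functions on $\R^{d+2}$ by $u_0=1$, $v_0=0$ and
\begin{equation}\label{rec}
\begin{gathered}
w_k=\Psi_kv_k+\dot\Psi_ku_k,\\
u_{k+1}=P_{k+1}(\Psi_ku_k)-T_{k+1}w_k,\qquad v_{k+1}=P_{k+1}w_k .
\end{gathered}
\end{equation}
Reversing time, define $\bar u_n=1$, $\bar v_n=0$ and
\[
\bar w_k=\Psi_k\bar v_k+\dot\Psi_k\bar u_k,\qquad
\bar u_{k-1}=P_k(\Psi_k\bar u_k)-T_k\bar w_k,\qquad \bar v_{k-1}=P_k\bar w_k .
\]
Finally, for $0\le i<j\le n$, put
\begin{align}
Z(y)&=-\frac1\pi\int_{\R^{d+2}}w_n\,dx,\nonumber\\
C_{ij}(y)&=\frac1\pi\int_{\R^{d+2}}\bar u_j\,\dot\Psi_j\;
P_j\Psi_{j-1}P_{j-1}\cdots\Psi_{i+1}P_{i+1}\big(\dot\Psi_iu_i\big)\,dx .\label{C}
\end{align}
In (\ref{C}), the functions $\Psi_k$ act by multiplication.
Both $Z$ and $C_{ij}$ are invariant under isometries of $\R^{d+2}$.

\begin{proposition}\label{formula}
The functions $Z$ and $C_{ij}$ are bounded and continuous, and the following hold.
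\begin{enumerate}
\item[(i)] If all $y_k$ lie in $\R^d$, then
\begin{equation}\label{Zd}
Z(y)=\int_{(\R^d)^{n+1}}\Big(\prod_{k=0}^n\Psi_k(\xi_k)-\prod_{k=0}^n\psi_k(\infty)\Big)\prod_{k=1}^nf_k(|\xi_k-\xi_{k-1}|^2)\,d\xi .
\end{equation}
\item[(ii)] If all $y_k$ lie in $\R^d$, then the values of $u_k$ and $v_k$ at $(\xi,z)\in\R^d\times\R^2$ depend only on $\xi$ and $s=|z|^2$, and
\begin{equation}\label{ward}
u_k(\xi,s)=U_k(\xi)+\int_0^sv_k(\xi,s')\,ds' .
\end{equation}
Here $U_0=1$ and $U_{k+1}(\xi)=\int_{\R^d}f_{k+1}(|\xi-\xi'|^2)\Psi_k(\xi')U_k(\xi')\,d\xi'$.
\item[(iii)] If $y(\theta)$, $0\le\theta\le1$, is a continuous path in $(\R^{d+2})^{n+1}$ with nondecreasing distances, then
\begin{equation}\label{var}
Z(y(1))-Z(y(0))=-\sum_{i<j}\int_0^1C_{ij}(y(\theta))\,d\big(|y_i(\theta)-y_j(\theta)|^2\big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We first reduce to exponential functions.
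For $g\in\mathcal E$, both $|g'(t)|$ and $|g(t)-g(\infty)|$ are at most $\|g\|_{\mathcal E}\,e^{-t}$.
Expanding (\ref{rec}) expresses $u_k(x)$, $v_k(x)$, $Z$ and $C_{ij}$ as finite sums of integrals over chains of points.
In every term, consecutive points $x_{l-1},x_l$ are joined by a factor bounded by $\|f_l\|_{\mathcal E}\,e^{-|x_l-x_{l-1}|^2}$.
Each factor $\Psi_l$ or $\dot\Psi_l$ is bounded by $\|\psi_l\|_{\mathcal E}$.
In $u_k(x)$ and $v_k(x)$, one end of the chain is fixed at $x$.
In $Z$ and $C_{ij}$, every term contains a factor $\dot\Psi_l$, which is bounded by $\|\psi_l\|_{\mathcal E}\,e^{-|x_l-y_l|^2}$.

Hence all these quantities are bounded multilinear forms in the functions $f_l,\psi_l$ that they involve, uniformly in $x$ and $y$.
The same holds for $U_k$.
It also holds for the right side of (\ref{Zd}), as we see by writing the difference of the two products as a telescoping sum.

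The map $g\mapsto e^tg'(t)$ is an isometry from $\mathcal E_0$ onto $C_0[0,\infty)$.
By the Stone--Weierstrass theorem, $e^{-2t},e^{-3t},\ldots$ therefore span a dense subspace of $\mathcal E_0$.
Together with the constant $1$, they span a dense subspace of $\mathcal E$.
So it suffices to prove the proposition when
\[
f_k(t)=e^{-c_kt},\qquad\psi_k(t)=e^{-\lambda_kt},\qquad c_k\ge2,\quad\lambda_k\in\{0,2,3,\ldots\}.
\]

In this case $P_k=c_kT_k$ and $\dot\Psi_k=-\lambda_k\Psi_k$.
Put $h_0=1$, $h_{k+1}=T_{k+1}(\Psi_kh_k)$ and $c_0=c_{n+1}=0$.
By (\ref{rec}), we have $u_k=a_kh_k$ and $v_k=-b_kh_k$, where $a_0=1$, $b_0=0$ and, for $0\le k\le n$,
\begin{equation}\label{ab}
a_{k+1}=c_{k+1}a_k+b_k+\lambda_ka_k,\qquad b_{k+1}=c_{k+1}(b_k+\lambda_ka_k).
\end{equation}
In particular, $a_k>0$ for $k\le n$, and $w_n=-a_{n+1}\Psi_nh_n$.

We prove (ii). For $c>0$, $\gamma\ge0$ and $z\in\R^2$,
\[
\frac1\pi\int_{\R^2}e^{-c|z-z'|^2-\gamma|z'|^2}\,dz'=\frac1{c+\gamma}\exp\Big(-\frac{c\gamma}{c+\gamma}|z|^2\Big).
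\]
Take $c=c_{k+1}$ and $\gamma=b_k/a_k+\lambda_k$.
By (\ref{ab}), $c+\gamma=a_{k+1}/a_k$ and $c\gamma/(c+\gamma)=b_{k+1}/a_{k+1}$.
The integrals over $\R^d$ and $\R^2$ separate, so induction gives
\[
h_k(\xi,s)=a_k^{-1}U_k(\xi)\,e^{-sb_k/a_k}.
\]
Thus $u_k(\xi,0)=U_k(\xi)$ and $\partial_su_k=v_k$, which is (\ref{ward}).

We turn to (i) and (iii).
If all $\lambda_k$ vanish, then so do $Z$, all $C_{ij}$ and the right side of (\ref{Zd}).
Assume that some $\lambda_k$ is positive.
Let $A$ be the symmetric tridiagonal matrix, indexed by $0,\ldots,n$, with
\[
A_{kk}=c_k+c_{k+1}+\lambda_k,\qquad A_{k-1,k}=-c_k .
\]
Its quadratic form is $\sum c_k(t_k-t_{k-1})^2+\sum\lambda_kt_k^2$, so it is positive definite.
Put $G=A^{-1}$.
For $y\in(\R^m)^{n+1}$, completing the square gives
\begin{align*}
I_m(y)&:=\int_{(\R^m)^{n+1}}\exp\Big(-\sum_{k=1}^nc_k|x_k-x_{k-1}|^2-\sum_{k=0}^n\lambda_k|x_k-y_k|^2\Big)\,dx\\
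&=\Big(\frac{\pi^{n+1}}{\det A}\Big)^{m/2}e^{-Q(y)},
\end{align*}
where $Q(y)=\sum_k\lambda_k|y_k|^2-\sum_{i,j}\lambda_i\lambda_jG_{ij}\,y_i\cdot y_j$.
The row sums of $A$ are the $\lambda_k$, so $\sum_jG_{ij}\lambda_j=1$ for each $i$. Therefore
\begin{equation}\label{Q}
Q(y)=\sum_{i<j}\lambda_i\lambda_jG_{ij}\,|y_i-y_j|^2 .
\end{equation}

By (\ref{ab}), $a_1=A_{00}$, and $b_k=c_k(a_k-c_ka_{k-1})$ for $k\ge1$. Hence
\[
a_{k+1}=A_{kk}a_k-c_k^2a_{k-1}\qquad(1\le k\le n).
\]
So $a_k$ is the principal minor of $A$ on the indices $0,\ldots,k-1$, and $a_{n+1}=\det A$.
It follows that, for every $y\in(\R^{d+2})^{n+1}$,
\begin{equation}\label{Zexp}
Z(y)=\frac{\det A}{\pi^{n+1}}\,I_{d+2}(y)=\Big(\frac{\pi^{n+1}}{\det A}\Big)^{d/2}e^{-Q(y)} .
\end{equation}
If $y$ lies in $\R^d$, this equals $I_d(y)$, which proves (i).

In the same way, the scalar factor $\bar a_j$ in $\bar u_j$ is the principal minor of $A$ on the indices $j+1,\ldots,n$.
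Cramer's rule for a tridiagonal matrix gives
\[
G_{ij}\det A=a_i\,c_{i+1}\cdots c_j\,\bar a_j\qquad(i<j).
\]
Hence, by (\ref{C}) and (\ref{Zexp}),
\[
C_{ij}(y)=\lambda_i\lambda_j\,a_i\,c_{i+1}\cdots c_j\,\bar a_j\,\frac{I_{d+2}(y)}{\pi^{n+1}}=\lambda_i\lambda_jG_{ij}\,Z(y).
\]
By (\ref{Q}) and (\ref{Zexp}), $Z$ is a smooth function of the squared distances, with partial derivatives $-C_{ij}$.
The chain rule for continuous monotone functions now gives (\ref{var}).
\end{proof}

The recursion (\ref{rec}) contains a subtraction, so the sign of $C_{ij}$ is not evident.
For nondecreasing $\psi_k$, it is the identity (\ref{ward}) that determines it.

\begin{proposition}\label{sign}
Suppose that every $f_k$ is nonincreasing and every $\psi_k$ is nonnegative.
Then $C_{ij}(y)\ge0$ for all $i<j$ in each of the following cases.
\begin{enumerate}
\item[(i)] Every $\psi_k$ is nondecreasing, and $y\in(\R^d)^{n+1}$.
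\item[(ii)] Every $\psi_k$ is nonincreasing, and $y\in(\R^{d+2})^{n+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The operators $P_k$ and $T_k$ have nonnegative kernels.

In case (i), we claim that $u_k\ge0$ and $v_k\ge0$ for all $k$.
This is true for $k=0$.
If it is true for $k$, then $w_k\ge0$, and so $v_{k+1}\ge0$.
Since $U_{k+1}\ge0$, identity (\ref{ward}) gives $u_{k+1}\ge0$.

In case (ii), we claim that $u_k\ge0$ and $v_k\le0$ for all $k$.
This is true for $k=0$.
If it is true for $k$, then $w_k\le0$, and (\ref{rec}) gives the claim for $k+1$.

In both cases, reversing time shows that $\bar u_k\ge0$.
The two factors $\dot\Psi_i$ and $\dot\Psi_j$ in (\ref{C}) have the same sign, and all other factors are nonnegative.
\end{proof}

\section{Proof of Theorem \ref{main}}
We begin with (I) and (II).
The volumes of the union and of the intersection are bounded continuous functions of $X_1,\ldots,X_n$.
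Every isotropic unimodal law is a weak limit of finite mixtures of uniform laws on balls of positive radius.
Smoothing these mixtures, we may assume that $\mu_k$ has a density $f_k(|x|^2)$, where $f_k$ is smooth, nonincreasing and compactly supported.

For (I), choose smooth nondecreasing $\psi_k$ that equal $0$ on $[0,r_k^2]$ and $1$ on $[r_k^2+\varepsilon,\infty)$.
By (\ref{Zd}),
\[
-Z(y)=\int_{\R^d}\Big(1-E\prod_{k=0}^n\psi_k(|x+S_k-y_k|^2)\Big)\,dx .
\]
This tends to $V(y)$ as $\varepsilon\to0$, by dominated convergence.
Along a continuous expansion in $\R^d$, we have $C_{ij}\ge0$ by Proposition \ref{sign} (i).
The endpoints of the path are congruent to $y$ and $y'$.
So (\ref{var}) gives $-Z(y)\le-Z(y')$, and (I) follows.

For (II), choose smooth nonincreasing $\psi_k$ that equal $1$ on $[0,r_k^2]$ and $0$ on $[r_k^2+\varepsilon,\infty)$.
Now $Z(y)\to W(y)$ as $\varepsilon\to0$, by (\ref{Zd}).
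Proposition \ref{sign} (ii) and (\ref{var}) give $Z(y)\ge Z(y')$ for a continuous expansion in $\R^{d+2}$.
This proves the first assertion.
For an arbitrary expansion $y'$ of $y$, consider, as in \cite{bc}, the path
\begin{equation}\label{leap}
y_k(\theta)=\big(\sqrt{1-\theta}\;y_k,\ \sqrt\theta\;y_k'\big)\in\R^{2d}.
\end{equation}
Its squared distances are $(1-\theta)|y_i-y_j|^2+\theta|y_i'-y_j'|^2$, which are nondecreasing in $\theta$.
If $d\le2$, then $2d\le d+2$, and the second assertion follows.

It remains to prove (III).
The first inequality is (I) for the path $\theta y$.
The second is Proposition \ref{line} if $d=1$, so let $d\ge2$.
We use reflections in the manner of the Erd\H{o}s--Nagy flips of a polygon \cite{nagy}.

Let $\mathcal P$ be the compact set of polygons $z=(z_0,\ldots,z_{2n})$ in $\R^d$ with $z_0=0$ and
\[
|z_{2k-1}-z_{2k-2}|=|z_{2k}-z_{2k-1}|=\ell_k/2\qquad(1\le k\le n).
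\]
Since $d\ge2$, every route in (III) is, after a translation, the sequence of even vertices of some $z\in\mathcal P$.
Among the polygons that maximize $V(z_0,z_2,\ldots,z_{2n})$, choose one for which $|z_{2n}|$ is largest.

Suppose that its vertices are not collinear.
Then there is a unit vector $e$ with $e\cdot z_{2n}=0$ and $\min_me\cdot z_m<0$.
Let $m$ attain the minimum, so that $0<m<2n$.
All vertices lie in the half-space $\{x: e\cdot x\ge e\cdot z_m\}$.
Reflect $z_{m+1},\ldots,z_{2n}$ in its boundary.
The new polygon lies in $\mathcal P$, and it is again a maximizer by Proposition \ref{flip}.
Its last vertex is $z_{2n}+2(e\cdot z_m)e$, which has a larger norm than $z_{2n}$.
This is a contradiction.

So, after a rotation, some best route has the form $y_k=\alpha_ke_1$, where $|\alpha_i-\alpha_j|\le|s_i-s_j|$.
Apply (\ref{leap}) to the real sequences $(\alpha_k)$ and $(s_k)$.
This shows that $y^*$ is a continuous expansion of this route in $\R^2$, and hence in $\R^d$.
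By (I), $y^*$ is also a best route. \qed

\section{Conclusion and Future works}
For a rabbit with independent isotropic unimodal steps in $\R^d$, spreading the route continuously never harms the hunter, and the straight route at full speed is optimal under a speed limit.
On the cycle, the best route proposed in \cite{ifm} is optimal against symmetric unimodal walks for half a lap, but not always for longer.

We have not proved Theorem \ref{main} (I) for arbitrary expansions, even when $d=1$ or $d=2$.
For a motionless rabbit, that statement is the Kneser--Poulsen conjecture.
Formula (\ref{var}) holds for all expanding motions in $\R^{d+2}$, but our proof that $u_k\ge0$ needs the route to stay in $\R^d$.
Two further problems are to prove Theorem \ref{main} on spheres and in hyperbolic spaces, and to find the best route on the cycle beyond half a lap.

\section*{Appendix}
\noindent(A) \textbf{Proof of Proposition \ref{cycle}.}
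We first check that the convolution of two symmetric unimodal laws $\mu,\nu$ on $\Z_N$ is symmetric unimodal.
It is clearly symmetric.
Let $0\le a<a+1\le N/2$, and put $\sigma x=2a+1-x$. Then
\[
\mu*\nu(a)-\mu*\nu(a+1)=\frac12\sum_{x\in\Z_N}\big(\mu(x)-\mu(\sigma x)\big)\big(\nu(a-x)-\nu(a+1-x)\big).
\]
View $\Z_N$ as a regular polygon.
Then $\sigma$ is the reflection in a diameter, and $0$ and $a$ lie on the same side of it.
Both brackets are nonnegative when $x$ is on that side, and both are nonpositive otherwise.
So the sum is nonnegative, as required.

Let $y,y'$ be any two routes. For $i\le j$, put
\[
q_{ij}=\mu^{*(j-i)}(y_j-y_i),\qquad q_{ij}'=\mu^{*(j-i)}(y_j'-y_i').
\]
We pair a first-meeting decomposition, as used in \cite{moreau,ifm}, with a last-meeting decomposition.
Let $a_i/N$ be the probability that the first meeting with $y$ is at time $i$.
Let $b_j'$ be the probability that a rabbit at $y_j'$ at time $j$ does not meet $y'$ again.
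The rabbit's position is uniform at each time, so
\[
\sum_{i\le j}a_iq_{ij}=1\ \text{ for each }j,\qquad\sum_{j\ge i}q_{ij}'b_j'=1\ \text{ for each }i .
\]
Also, $N\,\mathbb P(y)=\sum_ia_i$ and $N\,\mathbb P(y')=\sum_jb_j'$. Therefore
\begin{equation}\label{diff}
\mathbb P(y')-\mathbb P(y)=\frac1N\sum_{i<j}a_i\,(q_{ij}-q_{ij}')\,b_j' .
\end{equation}
If $\|y_i-y_j\|\le\|y_i'-y_j'\|$, then $q_{ij}\ge q_{ij}'$.
This proves the first assertion, and with it the assertion about standing still.
For the last one, a route with steps of length at most $1$ has $\|y_i-y_j\|\le|i-j|$, and $|i-j|=\|i-j\|$ when $|i-j|\le N/2$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{sharp}.}
By induction on $\tau$,
\[
\mu^{*\tau}(x)=\frac1N+\Big(\frac{-1}{N-1}\Big)^{\tau}\Big(1_{\{x\equiv\tau N/2\}}-\frac1N\Big).
\]
Let $y=(1,\ldots,T-1,T)$ and $y'=(1,\ldots,T-1,T-1)$.
Then $q_{ij}$ and $q_{ij}'$ can differ only when $j=T$.
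In that case the two displacements are $\tau$ and $\tau-1$, where $\tau=T-i\in\{1,\ldots,N-1\}$.
Since $N/2$ is even, the congruence $\tau\equiv\tau N/2\pmod N$ has no solution in this range.
The congruence $\tau-1\equiv\tau N/2\pmod N$ has the single solution $\tau=N/2+1$, which is odd.
Since $b_T'=1$, identity (\ref{diff}) gives
\[
\mathbb P(y')-\mathbb P(y)=\frac{a_i}{N(N-1)^{N/2+1}},\qquad i=T-\frac N2-1\ge1 .
\]
Finally, $a_i>0$, because the rabbit may sit at vertex $i$ from the start. \qed

\medskip
\noindent(B) \textbf{Proof of Corollary \ref{cor}.}
Let $n=2^m$ and $t_k=kT/n$.
The increments $X_k=L_{t_k}-L_{t_{k-1}}$ are independent and satisfy (A).
Put $y_k=f(t_k)$ and $r_k=r$.
By right-continuity, the union of the open balls of radius $r$ about the points $L_{t_k}+f(t_k)$ increases, as $m\to\infty$, to the set in the definition of $\mathcal V(f)$.
Since $L$ and $-L$ have the same law, $V(y)\uparrow\mathcal V(f)$.
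So (i) and (ii) follow from Theorem \ref{main} (I) and (III).

For (iii), take $r_0=\varepsilon$ and $r_k=r+\varepsilon$ for $k\ge1$.
Every route with $y_0=0$ satisfies
\[
P\Big\{\max_k|S_k-y_k|\le r\Big\}\le\frac{W(y)}{\vol B(0,\varepsilon)}\le P\Big\{\max_k|S_k-y_k|\le r+2\varepsilon\Big\}.
\]
Apply Theorem \ref{main} (II) to the routes $(g(t_k))$ and $(f(t_k))$, and let $\varepsilon\to0$.
This gives (iii) with the suprema restricted to the times $t_k$.
Letting $m\to\infty$ and using right-continuity completes the proof. \qed

\end{document}
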